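\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Hb}{\overline{H}}
\newcommand{\Mb}{\overline{M}}
\newcommand{\umax}{\overline{u}}
\newcommand{\umin}{\underline{u}}
\newcommand{\Hlow}{H^{\flat}}
\newcommand{\Hhigh}{H^{\sharp}}
\newcommand{\VV}{\mathbb{V}(\overline{H})}

\title{An Elementary Derivation of the Viability Kernel
of the Ross-Macdonald Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ross-Macdonald model with bounded fumigation, the viability kernel
gathers the states from which the proportion of infected humans can be held
under a given cap forever. De Lara and Sepulveda Salcedo described this set in
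three regimes: it is the origin for a low cap, the whole constraint set for a
high cap, and the region under a curve for a medium cap. We give a short proof
of their theorem, using only calculus and the Cauchy-Lipschitz theorem. For a
low cap, a linear form of the state grows exponentially while the cap holds.
For a medium cap, the vertical gap between the state and the curve obeys a
scalar linear differential equation, which we use for both inclusions. No
viability theorem, comparison of trajectories, stability analysis or minimum
principle is needed. As in the original theorem, the single value of the cap
that separates the low and medium regimes is left aside.
\end{abstract}

\noindent\textbf{Keywords:} viability kernel; Ross-Macdonald model;
state constraint; barrier function.

\tableofcontents

\section{Introduction}

We study a mosquito-borne disease that is fought by fumigation, and we ask from
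which initial states the proportion of infected humans can be prevented from
ever exceeding a cap. For the Ross-Macdonald model, De Lara and Sepulveda
Salcedo gave the answer for low, high and medium caps
\cite[Theorem~14]{DS}. Our purpose is to prove their theorem by simpler means.

The proof in \cite{DS} has three main ingredients. The viability theorem
\cite{Aubin} is applied after an inspection of every side and corner of the
candidate set. A comparison theorem for quasimonotone systems relates an
arbitrary control to maximal fumigation. The global stability of the endemic
equilibrium, obtained from the Poincar\'e-Bendixson theorem and the
Bendixson-Dulac criterion, tells where the trajectories go.

Later works offer other routes, also through general theory. Esterhuizen,
Aschenbruck, L\'evine and Streif \cite{EALS} recover the regimes and the
boundary curve from the theory of barriers, that is, from necessary conditions
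involving an adjoint equation and a minimum principle. De Lara, Gajardo and
Vicencio \cite{DGV} reduce the set of controls of a monotone viability problem
by comparing flows; the shape of the kernel then remains to be found. The work
closest in spirit to ours is that of Freddi and Goreac \cite[\S3]{FG}, who find
the kernel of a controlled SIR model without viability theory. Like them, we
glue the cap and an extremal orbit into a single graph. Their proof, however,
uses the explicit logarithmic formula for SIR orbits.

Our argument follows one trajectory at a time and needs no formula for the
orbits. Its main point is that the vector field is affine in the proportion of
infected humans. Hence the gap between the state and the glued graph solves a
linear equation, \eqref{eq:gap} below, whose right-hand side has two terms of
opposite signs. The first vanishes under maximal fumigation, and the second
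vanishes between the graph and the cap. Each of these facts serves for one
inclusion.

The devices that we combine are classical. Proving invariance by a scalar
differential inequality is the idea behind control barrier functions
\cite{AXGT}, which are applied to epidemics in \cite{MSOA}. Linear Lyapunov
functions are common in epidemiology \cite{LY,SvdD}. Differentiating a square
root to bound a hitting time is familiar from finite-time stability \cite{BB}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:kernel} treats
the three regimes in turn, collects them in Theorem~\ref{th:main}, and draws a
consequence for viable controls. The Appendix checks that trajectories exist
and stay in the unit square.

\section{The viability problem}
\label{sec:problem}

We recall the model and the kernel, mostly in the notation of \cite{DS}, and
then record two elementary facts.

\subsection{The controlled Ross-Macdonald model}

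The proportions $m$ of infected mosquitoes and $h$ of infected humans evolve
according to
\begin{subequations}
\label{eq:system}
\begin{align}
\dot m &= g_m(m,h,u) = A_m h(1-m)-um , \\
\dot h &= g_h(m,h) = A_h m(1-h)-\gamma h .
\end{align}
\end{subequations}
The transmission rates $A_m$, $A_h$ and the recovery rate $\gamma$ are
nonnegative. A \emph{control} is a piecewise continuous mosquito mortality rate
$u:[0,+\infty)\to[\umin,\umax]$, where $0\le\umin\le\umax<+\infty$. Under any
control, a trajectory that starts in $[0,1]^2$ is defined for all $t\ge0$ and
stays in $[0,1]^2$ (see the Appendix).

\subsection{The cap and the viability kernel}

We fix a cap $\Hb$ with $0<\Hb<1$.

\begin{definition}
A trajectory of \eqref{eq:system} in $[0,1]^2$ is \emph{viable} if
$h(t)\le\Hb$ for all $t\ge0$. The \emph{viability kernel} $\VV$ consists of
the states from which some control produces a viable trajectory.
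\end{definition}

The kernel lies in the \emph{constraint set} $[0,1]\times[0,\Hb]$. Its shape
depends on the position of $\Hb$ relative to the two thresholds
\begin{equation}
\label{eq:thresholds}
\Hlow=\frac{A_h-\gamma\umax/A_m}{A_h+\gamma}
\quad\text{and}\quad
\Hhigh=\frac{A_h}{A_h+\gamma} .
\end{equation}
For these to be defined, we assume that $A_h+\gamma>0$ and, wherever $\Hlow$
appears, that $A_m>0$.

\subsection{Two elementary facts}

The first is the integrating factor rule. Let $z$ be continuous and piecewise
$C^1$, and let $k$ be piecewise continuous. Differentiating $z\exp(\int k)$
gives
\begin{equation}
\label{eq:factor}
\dot z+kz\ge0 \text{ on } (s,t)
\quad\Longrightarrow\quad
z(t)\ge z(s)\exp\Big(-\int_s^t k\Big) ,
\end{equation}
and the same holds with both inequalities reversed.

The second is an identity, checked by expanding both sides:
\begin{equation}
\label{eq:identity}
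\gamma\, g_m(m,h,\umax)+A_m\, g_h(m,h)=A_m(A_h+\gamma)\,m\,(\Hlow-h) .
\end{equation}

\section{Characterization of the viability kernel}
\label{sec:kernel}

In each regime we apply \eqref{eq:factor} to one function of the state:
\begin{description}
\item[L)] a positive linear form, for a low cap (\S\ref{sec:low});
\item[H)] the height above the cap, for a high cap (\S\ref{sec:high});
\item[M)] the height above a graph, for a medium cap (\S\ref{sec:medium}).
\end{description}

\subsection{When the cap is low}
\label{sec:low}

\begin{proposition}
\label{pr:low}
If $\Hb<\Hlow$, then $\VV=\{(0,0)\}$.
\end{proposition}

\begin{proof}
The origin is an equilibrium, so it belongs to $\VV$. Put
$c=A_m(A_h+\gamma)(\Hlow-\Hb)>0$. Along a viable trajectory we have
$\dot m\ge g_m(m,h,\umax)$ and $h\le\Hb<1$, so \eqref{eq:identity} and
\eqref{eq:system} give
\[
\gamma\dot m+A_m\dot h\ge cm
\quad\text{and}\quad
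\dot m\ge A_m h-(A_m+\umax)m .
\]
Take $\varepsilon=c/(2A_m+2\umax)$ and $w=(\gamma+\varepsilon)m+A_m h$. Then
\[
\dot w\ge \frac c2\, m+\varepsilon A_m h\ge\lambda w ,
\quad\text{where }
\lambda=\min\Big\{\frac{c}{2(\gamma+\varepsilon)},\varepsilon\Big\}>0 .
\]
Thus $w(t)\ge w(0)e^{\lambda t}$. Since $w$ is bounded and nonnegative,
$w(0)=0$, and the trajectory starts at the origin.
\end{proof}

\subsection{When the cap is high}
\label{sec:high}

\begin{proposition}
\label{pr:high}
If $\Hb\ge\Hhigh$, every trajectory starting in the constraint set is viable.
In particular, $\VV=[0,1]\times[0,\Hb]$.
\end{proposition}

\begin{proof}
Under any control,
$\dot h\le A_h(1-h)-\gamma h\le(A_h+\gamma)(\Hb-h)$. By \eqref{eq:factor},
$h-\Hb$ stays nonpositive.
\end{proof}

\subsection{When the cap is medium}
\label{sec:medium}

Throughout this subsection we suppose that
\begin{equation}
\label{eq:medium}
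\Hlow<\Hb<\Hhigh .
\end{equation}
This forces $A_h>0$ and $\gamma>0$. We put
\begin{equation}
\label{eq:Mbar}
\beta=A_h(1-\Hb)>0 , \qquad \Mb=\gamma\Hb/\beta .
\end{equation}
Then $0<\Mb<1$, because $\Hb<\Hhigh$, and we can write
\begin{equation}
\label{eq:gh}
g_h(m,h)=\beta(m-\Mb)+(A_h m+\gamma)(\Hb-h) .
\end{equation}

\begin{proposition}
\label{pr:medium}
Under \eqref{eq:medium}, the problem
\begin{equation}
\label{eq:curve}
g_m\big(m,\Phi(m),\umax\big)\,\Phi'(m)=g_h\big(m,\Phi(m)\big) ,
\qquad \Phi(\Mb)=\Hb ,
\end{equation}
has a unique solution $\Phi:[\Mb,1]\to\mathbb{R}$, which is smooth and
strictly decreasing. If we extend it by $\Phi=\Hb$ on $[0,\Mb]$, then
\begin{equation}
\label{eq:kernel}
\VV=\big\{(m,h)\in[0,1]^2 \;\big|\; h\le\Phi(m)\big\} .
\end{equation}
\end{proposition}

We let $\Phi$ take negative values, so that it does not matter through which
side its graph leaves the square. Lemma~\ref{le:curve} constructs $\Phi$, and
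Lemma~\ref{le:gap} proves \eqref{eq:kernel}.

\begin{lemma}
\label{le:curve}
Problem \eqref{eq:curve} has a unique solution on $[\Mb,1]$. It is smooth and
strictly decreasing, and $\Phi'(\Mb)=0$.
\end{lemma}

\begin{proof}
As $g_h(\Mb,\Hb)=0$ and $\Hb>\Hlow$, identity \eqref{eq:identity} gives
$g_m(\Mb,\Hb,\umax)<0$. On the half-strip $S=[\Mb,1]\times(-\infty,\Hb]$ we
therefore have
\begin{equation}
\label{eq:gm}
g_m(m,h,\umax)\le g_m(m,\Hb,\umax)\le g_m(\Mb,\Hb,\umax)<0 .
\end{equation}
So $F(m,h)=g_h(m,h)/g_m(m,h,\umax)$ is smooth on a neighborhood of $S$, where
the equation in \eqref{eq:curve} reads $\Phi'=F(m,\Phi)$. Since $g_h$ and $g_m$
are affine in $h$, the derivative $\partial_hF$ is a polynomial in $m$ alone
divided by $g_m^2$. It is thus bounded on $S$, by \eqref{eq:gm}. Hence the
problem
\[
\Phi'=F\big(m,\min\{\Phi,\Hb\}\big) , \qquad \Phi(\Mb)=\Hb ,
\]
is globally Lipschitz in $\Phi$ and has a solution on all of $[\Mb,1]$. By
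\eqref{eq:gh} and \eqref{eq:gm}, $\Phi'(\Mb)=0$ and $\Phi'(m)<0$ for $m>\Mb$.
Thus $\Phi\le\Hb$, the minimum can be dropped, and $\Phi$ solves
\eqref{eq:curve}. Smoothness and uniqueness follow because $F$ is smooth near
the graph of $\Phi$.
\end{proof}

Since $\Phi'(\Mb)=0$, the extended function $\Phi$ is $C^1$ on $[0,1]$, with
$\Phi'\le0$, and Taylor's formula provides $C>0$ such that
\begin{equation}
\label{eq:taylor}
\sqrt{\Hb-\Phi(m)}\le C\,(m-\Mb) \quad\text{for } \Mb\le m\le1 .
\end{equation}

\begin{lemma}
\label{le:gap}
Let $(m_0,h_0)\in[0,1]^2$. If $h_0\le\Phi(m_0)$, the trajectory from
$(m_0,h_0)$ with the constant control $\umax$ is viable. If $h_0>\Phi(m_0)$,
no trajectory from $(m_0,h_0)$ is viable.
\end{lemma}

\begin{proof}
Along any trajectory, consider the gap $z=h-\Phi(m)$. By \eqref{eq:system},
\begin{align*}
\dot h&=g_h\big(m,\Phi(m)\big)-(A_h m+\gamma)z , \\
\dot m&=g_m\big(m,\Phi(m),\umax\big)+A_m(1-m)z+(\umax-u)m .
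\end{align*}
The quantity $g_h(m,\Phi(m))-\Phi'(m)\,g_m(m,\Phi(m),\umax)$ is zero for
$m\ge\Mb$, by \eqref{eq:curve}, and equals $\beta(m-\Mb)$ for $m\le\Mb$, by
\eqref{eq:gh}. With $k=A_h m+\gamma+A_m(1-m)\Phi'(m)$, the relation
$\dot z=\dot h-\Phi'(m)\dot m$ therefore becomes
\begin{equation}
\label{eq:gap}
\boxed{\;\dot z+kz=|\Phi'(m)|\,m\,(\umax-u)-\beta\max\{\Mb-m,0\} .\;}
\end{equation}

Suppose that $z(0)\le0$ and $u\equiv\umax$. The right-hand side of
\eqref{eq:gap} is nonpositive, so $z$ stays nonpositive by \eqref{eq:factor}.
Hence $h\le\Phi(m)\le\Hb$ at all times.

Suppose now that $z(0)>0$ and, for a contradiction, that the trajectory is
viable for some control. Whenever $z>0$ we have $\Phi(m)<h\le\Hb$, so that
$m>\Mb$ and the right-hand side of \eqref{eq:gap} is nonnegative. By
\eqref{eq:factor}, $z$ cannot have a first zero. Thus $z>0$ and $m>\Mb$ at all
times. Now \eqref{eq:gh} gives $\dot h\ge\beta(m-\Mb)>0$, so viability forces
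$h<\Hb$ at all times. Using $h>\Phi(m)$ and \eqref{eq:taylor}, we get
\[
\frac{d}{dt}\sqrt{\Hb-h}
=-\frac{\dot h}{2\sqrt{\Hb-h}}
\le-\frac{\beta(m-\Mb)}{2\sqrt{\Hb-\Phi(m)}}
\le-\frac{\beta}{2C}
\quad\text{for all } t\ge0 .
\]
This is impossible for a positive function.
\end{proof}

\subsection{Summary and epidemiological interpretation}

We can now state the theorem of De Lara and Sepulveda Salcedo.

\begin{theorem}
\label{th:main}
Consider the system \eqref{eq:system} with a cap $0<\Hb<1$, and the thresholds
\eqref{eq:thresholds}.
\begin{description}
\item[L)] If $\Hb<\Hlow$, then $\VV=\{(0,0)\}$.
\item[H)] If $\Hb\ge\Hhigh$, then $\VV=[0,1]\times[0,\Hb]$.
\item[M)] If $\Hlow<\Hb<\Hhigh$, then $\VV$ is the strict subset
\[
\big([0,\Mb]\times[0,\Hb]\big)\cup
\big\{(m,h)\;\big|\;\Mb\le m\le M_\infty ,\ 0\le h\le\Phi(m)\big\}
\]
of the constraint set. Here $\Mb$ is given by \eqref{eq:Mbar}, $\Phi$ is the
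unique solution of \eqref{eq:curve}, which is smooth and strictly decreasing,
and $M_\infty\in(\Mb,1]$ is the largest $m$ with $\Phi(m)\ge0$. Either
$M_\infty=1$ or $\Phi(M_\infty)=0$.
\end{description}
\end{theorem}

\begin{proof}
Cases L and H are Propositions~\ref{pr:low} and~\ref{pr:high}. Case M restates
Proposition~\ref{pr:medium}, since $\Phi$ is continuous and strictly decreasing
on $[\Mb,1]$ with $\Phi(\Mb)=\Hb>0$. The inclusion is strict because
$\Phi(1)<\Hb$ excludes the state $(1,\Hb)$.
\end{proof}

Case M is stated in \cite[Theorem~14]{DS} with the further hypothesis
$\Hlow>0$, which ensures that there is an endemic equilibrium under maximal
fumigation. We have not needed it.

Equation \eqref{eq:gap} has a simple reading. While at most a proportion $\Mb$
of the mosquitoes is infected, recoveries offset new infections at the level of
the cap. Beyond $\Mb$, maximal fumigation exactly preserves the sign of the
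gap, and any shortfall $\umax-u$ pushes the gap upwards.

\subsection{Viable controls}

The same equation shows that full effort is needed only near the curved part of
the frontier. This fact plays no role in the proof of Theorem~\ref{th:main}.

\begin{proposition}
Assume \eqref{eq:medium}. Consider a trajectory starting in $\VV$ whose control
satisfies, for some constant $L\ge0$,
\[
\umax-u\le L\,|h-\Phi(m)| \quad\text{whenever } m>\Mb .
\]
Then the trajectory stays in $\VV$.
\end{proposition}

\begin{proof}
Suppose that $z=h-\Phi(m)$ is positive at a time $t$, and let $s$ be its last
zero before $t$. On $(s,t)$, equation \eqref{eq:gap} gives
$\dot z+(k-L|\Phi'(m)|)z\le0$. So $z(t)\le0$ by \eqref{eq:factor}, a
contradiction.
\end{proof}

An example is the feedback $u=\umin+(\umax-\umin)e^{-|h-\Phi(m)|}$, a variant
with vertical distance of the policy proposed in \cite[\S3.5]{DS}.

\section{Conclusion}

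We have obtained the three expressions of the viability kernel in \cite{DS}
from scalar differential inequalities along a single trajectory. Identity
\eqref{eq:identity} accounts for the lower threshold: below it, it yields
exponential growth, and above it, it makes the equation of the frontier
regular. Equation \eqref{eq:gap} replaces both the inspection of the frontier
and the comparison of trajectories. The tangency of the frontier to the cap
replaces the study of long-term behavior. The borderline cap $\Hb=\Hlow$, at
which \eqref{eq:curve} is singular, is outside the theorem of \cite{DS} and is
not treated here.

\appendix

\section{Appendix: recalls on differential equations}

We use the Cauchy-Lipschitz theorem in the following form (see, for instance,
\cite{Walter}). If $f(s,y)$ is continuous and locally Lipschitz in $y$, locally
uniformly in $s$, each initial value problem for $y'=f(s,y)$ has a unique
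maximal solution. When $f$ is defined on $I\times\mathbb{R}^n$, with $I$ an
interval, this solution exists on all of $I$ if it stays bounded, or if $f$ is
globally Lipschitz in $y$, uniformly in $s$. For a piecewise continuous
control, one applies the theorem on the successive intervals of continuity.

It remains to see that \eqref{eq:system} preserves $[0,1]^2$. Let $\pi$ be the
projection of $\mathbb{R}$ onto $[0,1]$, and solve
$\dot m=g_m(m,\pi(h),u)$, $\dot h=g_h(\pi(m),h)$ from a point of the square.
Each component $x$ satisfies an equation $\dot x=p(1-x)-qx$ with
$p(t),q(t)\ge0$. So \eqref{eq:factor}, with $k=p+q$, applies to both $x$ and
$1-x$, which stay nonnegative. The solution therefore remains in the square and
exists for all $t\ge0$. As $\pi$ is the identity on $[0,1]$, it is the solution
of \eqref{eq:system}.

\end{document}
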